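# The Boosting Threshold under Correlated Sampling Is One Quarter

Claude

*Autonomous unpublished manuscript*

## Abstract

An effective sample size $m$ says that each fixed empirical average is as accurate as it would be on $m$ independent observations. We determine what this implies for classifiers selected from the data, when the input distribution is unknown and no mixing rate is assumed. For every concept class closed under negation, the minimax risk either tends to zero as $m\to\infty$ or stays at least $1/4$. The constant is exact: one class of finite VC dimension can be learned to risk $1/4+4m^{-1/3}$, yet no learner beats $1/4$, even on pairwise independent examples. Weak learnability therefore no longer implies strong learnability, and the boundary for boosting moves from $1/2$ to $1/4$. A negation-closed class is learnable exactly when it has uniform convergence, and exactly when its concepts can be bracketed by affine functions of bounded norm in a feature space. On finite domains, risk below $1/4$ yields a distribution-free statistical query learner, with polynomial overhead at fixed VC dimension. For arbitrary classes, learning with an honest risk certificate is polynomially equivalent to statistical query learning. The converse results need only stationary streams in which every statistic has integrated autocorrelation time at most two.

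## 1 Introduction

Voting classifiers rest on the theorem of Schapire (1990): a class that can be learned slightly better than chance, under every input distribution, can be learned to any accuracy. Margin bounds then certify the resulting vote, and for finite base classes their i.i.d. form is now tight (Larsen and Schalburg 2025).

Habib and Shihab (2026) study such certificates on dependent streams. For a fixed vote, their sharpest description of dependence is the effective sample size $n/\tau_{\rm int}(g)$ of the monitored statistic $g$. For a learned vote they require a known $\beta$-mixing envelope, which is a much stronger assumption. This leaves a basic question. If *every* statistic has a large effective sample size, what can be learned, boosted and certified?

We answer it in three steps. For classes closed under negation, any guaranteed risk below $1/4$ can be driven to zero, and we characterize the classes for which this happens (Theorem 1). Risk approaching $1/4$ from above cannot in general be improved (Theorem 2). On finite domains, statistical queries give quantitative versions of certification and of boosting (Theorems 3 and 4).

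Closure under negation holds for halfspaces, stumps, decision trees and votes over a symmetrized base class. Our hard streams come from the persistent-cluster generator that Habib and Shihab use in their experiments. That generator turns out to be universal: beating $1/4$ on it implies learnability from all samples of large effective size.

## 2 Setting and Related Work

Let $\mathcal Z=\mathcal X\times\{-1,+1\}$ and let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be nonempty. The risk of $f$ under a law $P$ is $L_P(f)=P(f(x)\ne y)$, and $P$ is *realizable* if some $h\in\mathcal H$ has zero risk. We write $Pg$ for an expectation and $\widehat P$ for the empirical law.

The domain is arbitrary, but laws on it have finite support, unknown to the learner, and random laws take finitely many values. Learners may be randomized and may output any classifier. The letters $c,C$ denote universal positive constants.

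**Definition 1 (Effective size).** A sample $Z_1,\dots,Z_n$ with common marginal $P$ has *effective size* $m$ if
$$\operatorname{Var}(\widehat Pg)\le \operatorname{Var}_P(g)/m\qquad\text{for every }g:\mathcal Z\to\mathbb R .$$

A pairwise independent sample has effective size $n$. Define
$$e_{\mathcal H}(m)=\inf_A\sup\ \mathbb E\,L_P(A(Z_{1:n})),\qquad e(\mathcal H)=\lim_{m\to\infty}e_{\mathcal H}(m),$$
where the supremum runs over samples of any length with effective size $m$ and realizable marginal. Allowing all marginals, define also
$$u_{\mathcal H}(m)=\sup\ \mathbb E\sup_{h\in\mathcal H}|L_{\widehat P}(h)-L_P(h)| .$$

A *persistent-cluster stream* is specified by a random law $Q$ and a time scale $T\ge1$. Its hidden state is a copy of $Q$, redrawn with probability $1/T$ at each step. Each observation is drawn independently from the current state. The stream is stationary with marginal $P=\mathbb EQ$. Its covariance at lag $k\ge1$ is $(1-1/T)^k\operatorname{Var}(Qg)$, so
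$$\tau_{\rm int}(g)=1+2(T-1)\frac{\operatorname{Var}(Qg)}{\operatorname{Var}_P(g)}. \tag{1}$$

**Definition 2 (Mild stream).** A persistent-cluster stream is *mild* if $\tau_{\rm int}(g)\le2$ for every $g$ of positive variance.

Independent streams are mild. The first $n$ observations of any mild stream have effective size $n/2$.

A *statistical query* (SQ) of precision $M$ submits $g:\mathcal Z\to[0,1]$ and receives any number within $M^{-1/2}$ of $\sqrt{Pg}$. An SQ algorithm must succeed for all valid answers. The model is due to Kearns (1998). The square-root form is from Feldman (2017a), who shows that it is equivalent up to constants to the VSTAT oracle of Feldman et al. (2017).

Existing finite-sample theory assumes more than Definition 1. Examples are $\beta$-mixing (Yu 1994; Mohri and Rostamizadeh 2009), Dobrushin's condition (Dagan et al. 2019), and a Markov chain with a pseudo-spectral gap (Karagulyan and Alquier 2025). Lozano, Kulkarni, and Schapire (2005) prove consistency of regularized boosting under $\beta$-mixing. Adams and Nobel (2010) and van Handel (2013) treat all ergodic processes, without rates uniform over the process. We know of no published characterization of distribution-free learning in terms of effective size alone.

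The closest technical predecessor is Feldman (2017a). We use his reconstruction of an unknown law by multiplicative weights. We also use the class of lines over a finite field, which he showed to be SQ-hard. Boosting within the SQ model is due to Aslam and Decatur (1998), and the passage from refutation to learning appears in Vadhan (2017).

## 3 The Threshold and the Learnable Classes

**Theorem 1 (Dichotomy at one quarter).** *Let $\mathcal H=-\mathcal H$. The following are equivalent.*

*(a) For some $n$ and $\gamma>0$, a learner has expected risk at most $1/4-\gamma$ on $n$ observations from every mild stream with realizable marginal.*

*(b) $e(\mathcal H)=0$.*

*(c) $u_{\mathcal H}(m)\to0$ as $m\to\infty$.*

*(d) For each $\varepsilon>0$ there is $R<\infty$ with the following property. Every law $D$ on $\mathcal X$ admits a Euclidean feature map $\varphi$, with $D\varphi=0$ and $D\|\varphi\|^2\le1$, such that each $h\in\mathcal H$ satisfies*
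$$h(x)\le Dh+\varepsilon+\langle v_h,\varphi(x)\rangle\quad\text{on }\operatorname{supp}D,\qquad\text{for some }\|v_h\|\le R .$$

*In particular, either $e(\mathcal H)=0$ or $e(\mathcal H)\ge1/4$.*

Condition (a) concerns one sample length, noiseless labels and one family of streams. Condition (c) implies that empirical risk minimization succeeds for arbitrary labels and every sample of large effective size. In (d), applying the inequality to $-h$ supplies the matching lower bracket.

The finite-support convention is harmless for a countable class of measurable concepts. A finite subclass sees only a finite partition of the domain, so (c) extends to all marginals by monotone convergence.

The main implication is (a)$\Rightarrow$(c). If uniform convergence fails, an energy-increment argument finds a background law $\nu$ and a random concept that is almost always negative under $\nu$. The positive set of this concept nevertheless supports a law that no fixed statistic distinguishes from $\nu$. We show the learner one such law labeled positive and an independent copy labeled negative. Either half could stand for the background, and the two explanations label the background oppositely. The learner must therefore guess on half of the mass. The details are in Appendices S2 and S3.

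**Theorem 2 (The constant is exact).** *Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. Let $\mathcal L$ consist of the functions on $\mathbb K^2$ that equal $+1$ exactly on an affine line, and put $\mathcal H=\mathcal L\cup-\mathcal L$. For every $m\ge1$,*
$$e_{\mathcal L}(m)=e_{-\mathcal L}(m)\le4m^{-1/3},\qquad \tfrac14\le e_{\mathcal H}(m)\le\tfrac14+4m^{-1/3}.$$
*The lower bound holds at every sample length even for pairwise independent samples.*

Thus $\mathcal H$ is weakly learnable and not strongly learnable. It is also a union of two learnable classes, each of VC dimension two. Neither phenomenon occurs under independence, or under a known vanishing $\beta$-mixing envelope, where every VC class is learnable by spacing. The proof is in Appendix S4.

## 4 Certificates, Statistical Queries, and Rates

A *certifying procedure* either abstains or outputs a classifier. On a sample with marginal $P$, it is *$\varepsilon$-sound* if it outputs a classifier of risk above $\varepsilon$ with probability at most $1/3$. It is *complete* if it outputs a classifier with probability at least $2/3$. An honest certificate must be sound for every marginal, including those outside the model.

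**Theorem 3 (Certificates are statistical queries).** *Let $\mathcal X$ be finite, let $\mathcal P$ be any family of laws on $\mathcal Z$, and let $0<\varepsilon<1/2$.*

*(i) An SQ algorithm with $q$ adaptive queries of precision $M$ and failure probability $\delta$ can be run on any sample of effective size $m$, with failure probability at most*
$$2\delta+20\,qM/m .$$
*If it learns $\mathcal P$ to risk $\varepsilon$ with $\delta\le1/10$, then $m\ge C(q+1)(M+1/\varepsilon)$ suffices for a procedure that is $2\varepsilon$-sound for all marginals and complete for marginals in $\mathcal P$.*

*(ii) Suppose a procedure on $n$ observations is $\varepsilon$-sound on all mild streams and complete on i.i.d. samples from $\mathcal P$. Then an SQ algorithm learns $\mathcal P$ to risk $2\varepsilon$, with failure probability at most $\delta$, using*
$$M=O\big(n\log(2n)+1/\varepsilon\big),\qquad q=O\big(\delta^{-1}M\log(2n)\log|\mathcal Z|\big).$$

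No symmetry, known marginal or density bound is required. For fixed $\varepsilon$, the precision in (ii) exceeds $n$ by only one logarithm. An SQ lower bound that excludes polynomially many queries at precision $M$ thus becomes an unconditional lower bound of order $M/\log M$ on the effective size needed for certification.

For independent data, a holdout set certifies any successful learner. Here that fails. The class $\mathcal L$ is learnable, but for no $n$ and no $\varepsilon<1/2$ does it admit a procedure as in (ii). Appendix S5 proves both Theorem 3 and this claim.

Below the threshold, closure under negation removes the need to assume a certificate.

**Theorem 4 (Quantitative boosting).** *Let $\mathcal X$ be finite. Suppose $\mathcal H=-\mathcal H$ has VC dimension $d$ and satisfies Theorem 1(a) with parameters $n,\gamma$. Then $\mathcal H$ is distribution-free SQ learnable to risk $2\varepsilon$, with failure probability at most $\delta$, using*
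$$M=(n/\gamma)^{O(d)}\varepsilon^{-2},\qquad q=(n/\gamma)^{O(d)}\varepsilon^{-3}\delta^{-1}\log|\mathcal Z| .$$
*Consequently $e_{\mathcal H}(m)\le\varepsilon$ once $m\ge(n/\gamma)^{O(d)}\varepsilon^{-O(1)}\log|\mathcal Z|$.*

Together with Theorem 3(i), this identifies distribution-free learning from correlated samples with distribution-free SQ learning, for negation-closed classes of bounded VC dimension. For large-margin votes the dependence on the base class can be found exactly.

**Corollary 5 (Learned votes).** *Let $\mathcal B\subseteq[-1,1]^{\mathcal X}$ be finite, and suppose some convex combination of $\mathcal B$ has margin at least $\theta\in(0,1]$ almost surely. A vote of risk at most $\varepsilon$ can be found with probability $1-\delta$ from any sample of effective size*
$$m\ge C|\mathcal B|/(\theta^4\varepsilon^3\delta).$$
*Conversely, for each $N\ge2$ there is a base class of size $2N$ for which every learner has expected risk at least $\frac14(1-2n/N)$ on $n$ observations from some mild stream, even with $\theta=1$.*

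At fixed margin and small fixed risk, the required effective size is therefore $\Theta(|\mathcal B|)$. Under a mixing envelope, the bound of Habib and Shihab needs only $O(\log|\mathcal B|)$ blocks.

## 5 Discussion and Conclusion

**Limitations and scope.** The general results are information-theoretic, and the SQ algorithms they produce need not be computationally efficient. We do not claim that the exponent $O(d)$ in Theorem 4 is optimal. For classes not closed under negation, we characterize learning with a certificate but not learning without one. We also leave open whether $e(\mathcal H)$ can lie strictly between $1/4$ and $1/2$. Our hard streams have long hidden memory, so they do not conflict with any bound that assumes a mixing rate.

**Summary.** Under an effective sample size alone, finite VC dimension no longer guarantees learning, and a holdout set no longer certifies. For negation-closed classes, learnability is equivalent to bracketing by affine functions of bounded norm. Every guarantee strictly below $1/4$ can be boosted to zero, and no larger constant has this property.

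# Supplementary Material

## S1 Positioning against prior work

| Result | Access to data | Conclusion |
|---|---|---|
| Schapire (1990) | independent sample | risk below $1/2$ can be boosted |
| Habib and Shihab (2026), learned votes | known $\beta$-mixing envelope | uniform margin certificate |
| Habib and Shihab (2026), fixed votes | summable autocorrelations | effective size $n/\tau_{\rm int}(g)$ |
| Feldman (2017a) | SQ oracle | characterization of query complexity |
| Theorems 1 and 2 | effective size only | exact threshold $1/4$; characterization of learnability |
| Theorems 3 and 4 | effective size only | distribution-free equivalence with SQ |

## S2 From mild streams to queries

**Lemma S1 (Separation).** *Let $\mathcal Q$ be a compact set of laws on $\operatorname{supp}P$, and let $\lambda>0$. At least one of the following holds.*

*(i) Some random $Q\in\mathcal Q$ satisfies $\mathbb E(Qg-Pg)^2\le\lambda\operatorname{Var}_P(g)$ for all $g$.*

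*(ii) Some feature map with $P\varphi=0$ and $P\|\varphi\|^2\le1$ satisfies $\|Q\varphi\|^2>\lambda$ for all $Q\in\mathcal Q$.*

*Proof.* The cases where $\mathcal Q$ is empty or $P$ is a point mass are immediate. Otherwise, work in the mean-zero subspace of $L^2(P)$. Let $\mathcal C$ be the convex hull of the operators $r\otimes r$, where $r=dQ/dP-1$ and $Q\in\mathcal Q$. The minimax theorem gives
$$\min_{\Sigma\in\mathcal C}\lambda_{\max}(\Sigma)=\max_{A\succeq0,\ \operatorname{tr}A=1}\ \min_{\Sigma\in\mathcal C}\operatorname{tr}(A\Sigma).$$
If this value is at most $\lambda$, then (i) holds. Otherwise diagonalize a maximizer as $A=\sum_i a_i\,g_i\otimes g_i$ and take $\varphi=(\sqrt{a_i}\,g_i)_i$. ∎

**Lemma S2 (Detection).** *Let $P$ be a law on a finite set $\Omega$, and let $0<\gamma\le1/2$. Suppose $\psi:\Omega^n\to[0,1]$ has mean at most $\alpha$ on every mild stream with marginal $P$. Then there are a number $t>0$ with $t^{-2}=O(n\gamma^{-2}\log(n/\gamma))$ and a random list of $O(\log(n/\gamma))$ functions $\Omega\to[0,1]$ with the following property. For each law $Q$ on $\Omega$ with $Q^n\psi\ge\alpha+\gamma$, with probability at least $1/2$ some listed $g$ satisfies*
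$$|\sqrt{Qg}-\sqrt{Pg}|\ge t .$$

*Proof.* Put $\eta=\gamma/10$ and $\lambda=\eta^2/(36n)$.

*Step 1: building a mild stream.* Suppose a random law $Q$ on $\operatorname{supp}P$ satisfies the inequality in Lemma S1(i). We show that
$$\mathbb E\,Q^n\psi\le\alpha+5\eta. \tag{S1}$$

We first correct the mean. Let $\bar q=d(\mathbb EQ)/dP$. Testing with $g=\bar q-1$ gives $P(\bar q-1)^2\le\lambda$. Hence $G=\{\bar q\ge1/2\}$ has $P(G^c)\le4\lambda$. Define
$$Q^\circ=(\mathbf 1_G/\bar q)\,Q+\mathbf 1_{G^c}P,\qquad s=Q^\circ(\Omega).$$
Then $\mathbb EQ^\circ=P$ and $\operatorname{Var}(Q^\circ g)\le4\lambda Pg^2$. In particular, $\mathbb E|s-1|\le\eta$ and $\mathbb P(s<1/2)\le16\lambda\le\eta$. Viewing measures as vectors,
$$\mathbb E\|\sqrt Q-\sqrt{Q^\circ}\|_2^2\le P(\sqrt{\bar q}-1)^2+P[(\bar q+1)\mathbf 1_{G^c}]\le7\lambda .$$
On $\{s\ge1/2\}$ put $Q'=Q^\circ/s$. Normalizing a vector at most doubles its distance to a unit vector. Also $d_{\rm TV}(Q^n,Q'^n)\le\sqrt n\,\|\sqrt Q-\sqrt{Q'}\|_2$. Therefore
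$$\mathbb E[d_{\rm TV}(Q^n,Q'^n);\ s\ge1/2]\le2\sqrt{7n\lambda}\le\eta .$$

Now define the clusters. Each outcome with $s\ge1/2$ contributes $Q'$, with weight $(1-\eta)s$ times its probability. One further cluster is the normalization of
$$V=\eta P+(1-\eta)\mathbb E[Q^\circ;\ s<1/2],$$
with weight $V(\Omega)\ge\eta$. The weighted clusters sum to $P$. If $Pg=0$, Cauchy–Schwarz bounds the variance of the cluster mean by
$$2\,\mathbb E(Q^\circ g)^2+\eta^{-1}\mathbb P(s<1/2)\,\mathbb E(Q^\circ g)^2\le12\lambda Pg^2 .$$
With $T=n/\eta$ we have $24\lambda T\le1$, so the stream is mild by (1). With probability at least $1-\eta$, all $n$ observations come from the initial cluster. Thus
$$\alpha\ge(1-\eta)^2\,\mathbb E[s\,Q'^n\psi;\ s\ge1/2]\ge\mathbb E\,Q^n\psi-5\eta ,$$
which is (S1).

*Step 2: a bounded feature map.* Apply Lemma S1 to the laws on $\operatorname{supp}P$ with $Q^n\psi\ge\alpha+6\eta$. Step 1 excludes (i), so (ii) supplies $\varphi$. Put
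$$b=4/\sqrt\lambda,\qquad W=\{z\in\operatorname{supp}P:\|\varphi(z)\|\le b\}.$$
Then $P(W^c)\le\lambda/16$ and $\|P(\mathbf 1_W\varphi)\|=\|P(\mathbf 1_{W^c}\varphi)\|\le\sqrt\lambda/4$.

Set $t=c\sqrt{\lambda/\log(1/\lambda)}$, and let the first query be $\mathbf 1_{W^c}$. Fix $Q$ with $Q^n\psi\ge\alpha+\gamma$. If the first query detects $Q$, we are done. Otherwise $Q(W^c)\le4\lambda$, so conditioning $Q$ on $W$ changes $Q^n\psi$ by at most $4n\lambda\le\eta$. Property (ii) then applies to the conditioned law and gives
$$\|(Q-P)(\mathbf 1_W\varphi)\|\ge(1-4\lambda)\sqrt\lambda-\sqrt\lambda/4\ge\sqrt\lambda/2 .$$

*Step 3: random projection.* Let $f=\mathbf 1_W\langle\xi,\varphi\rangle$ for a standard Gaussian vector $\xi$. Let $2^J$ be the least power of two that is at least $b\sqrt{2\log(1280/\lambda)}$. Each $f(z)$ is centered normal with standard deviation at most $b$, so
$$\mathbb E\,(Q+P)\big(|f|\mathbf 1\{|f|>2^J\}\big)\le2b\,e^{-4^J/(2b^2)}\le\sqrt\lambda/160 .$$
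The following three inequalities therefore fail with probability at most $0.2$, $0.1$ and $0.1$, respectively:
$$|(Q-P)f|\ge\frac{\sqrt\lambda}{8},\qquad Pf^2\le10,\qquad (Q+P)\big(|f|\mathbf 1\{|f|>2^J\}\big)\le\frac{\sqrt\lambda}{16}.$$

We split $f$ dyadically, as in Feldman (2017b). Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. The remaining queries are
$$g_{j,\pm}=2^{-j}|f|\,\mathbf 1\{\pm f\in I_j\},\qquad 0\le j\le J .$$
When the three inequalities hold, $\sum_{j,\pm}4^jPg_{j,\pm}\le1+2Pf^2\le21$. If no query detects $Q$, each satisfies $|Qg-Pg|\le2t\sqrt{Pg}+t^2$. Summing with weights $2^j$ and using Cauchy–Schwarz gives
$$\sqrt\lambda/16\le2t\sqrt{42(J+1)}+4\cdot2^Jt^2 .$$
Since $J=O(\log(1/\lambda))$ and $2^J=O(\sqrt{\log(1/\lambda)/\lambda})$, this is false for small enough $c$. Detection thus has probability at least $0.6$. ∎

Call a random law $Q$ *$\kappa$-hidden in $P$* if $\mathbb E|Qg-Pg|\le\kappa$ for every fixed $[0,1]$-valued $g$.

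**Lemma S3 (Hidden laws).** *Under the assumptions of Lemma S2, every $Q$ that is $\kappa$-hidden in $P$ satisfies*
$$\mathbb E\,Q^n\psi\le\alpha+\gamma+C\kappa n\gamma^{-2}\log^2(n/\gamma).$$

*Proof.* Detection by $g$ implies $|Qg-Pg|\ge t^2$, which has probability at most $\kappa/t^2$ for fixed $g$. Draw the list independently of $Q$ and take a union bound. This gives $\frac12\mathbb P(Q^n\psi\ge\alpha+\gamma)\le C\kappa t^{-2}\log(n/\gamma)$. ∎

When $\mathcal X$ is infinite, we apply these lemmas on the union of the supports involved.

## S3 Proof of Theorem 1

Call $\mathcal H$ *$\kappa$-evasive* if there are a law $\nu$ on $\mathcal X$ and a random pair $(h,U)$, with $h\in\mathcal H$, such that $U$ is $\kappa$-hidden in $\nu$ and, almost surely,
$$U(h=1)=1,\qquad \nu(h=1)\le\kappa .$$
We write $U^\pm$ for $U$ with the constant label $\pm1$, and $\nu^h$ for $\nu$ labeled by $h$.

**Lemma S4 (The quarter bound).** *If $\mathcal H=-\mathcal H$ satisfies (a), then it is not $\kappa$-evasive for $\kappa=c\gamma^3/(n\log^2(n/\gamma))$.*

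*Proof.* Suppose it is, and take independent copies $(h,U)$ and $(h',U')$. Set
$$Q=\tfrac12U^++\tfrac12U'^-,\qquad P_1=\tfrac12U^++\tfrac12\nu^h,\qquad P_2=\tfrac12\nu^{-h'}+\tfrac12U'^- .$$
The law $P_1$ is realized by $h$, and $P_2$ by $-h'$. Given $(h,U)$, the law $Q$ is $\kappa$-hidden in $P_1$. Given $(h',U')$, it is $\kappa$-hidden in $P_2$.

Let $f$ be the learner's output on $n$ independent draws from $Q$. Apply Lemma S3 conditionally, with slack $\gamma/2$ and with $\psi$ the expected $P_i$-risk of the output. For small $c$,
$$\mathbb E\,L_{P_i}(f)\le\tfrac14-\tfrac\gamma4,\qquad i=1,2 .$$
On the other hand,
$$L_{P_1}(f)\ge\tfrac12\big(\nu(f=1)-\kappa\big),\qquad L_{P_2}(f)\ge\tfrac12\big(\nu(f=-1)-\kappa\big).$$
Adding gives $\frac12-\kappa\le\frac12-\frac\gamma2$, a contradiction. ∎

We use the covering bound of Haussler (1995). For a class of VC dimension $d$, any law $D$ and any $\eta\in(0,1]$, there is a subclass of size at most $K(\eta)=e(d+1)(2e/\eta)^d$ such that each concept disagrees with some member on $D$-mass at most $\eta$.

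**Lemma S5 (Localization).** *If $\mathcal H=-\mathcal H$ has finite VC dimension and (c) fails, then $\mathcal H$ is $\kappa$-evasive for every $\kappa\in(0,1)$.*

*Proof.* Since $u_{\mathcal H}$ is nonincreasing, there is $\varepsilon\in(0,1)$ with $u_{\mathcal H}(m)>\varepsilon$ for all $m$. Put
$$b=128/\varepsilon^2,\qquad \eta=\kappa^2/b,\qquad K=K(\eta),\qquad r=\lceil4b/\kappa^2\rceil .$$
Choose $m\ge16K\varepsilon^{-2}(2/\kappa)^r$ and a sample of effective size $m$ whose expected uniform deviation exceeds $\varepsilon$. Let $D$ and $Q$ be its true and empirical laws on $\mathcal X$.

*Step 1: a small set with large empirical mass.* Assign to each $h$ a member $\bar h$ of an $\eta$-cover under $D$. The expected maximal deviation over the cover is at most $\sqrt{K/m}\le\varepsilon/4$. Since $\eta\le\varepsilon/4$,
$$\mathbb E\sup_hQ(h\ne\bar h)>\varepsilon/2 .$$
With probability at least $\varepsilon/4$, some $h$ and sign $s$ therefore satisfy $Q(h=s,\bar h=-s)\ge\varepsilon/8$. One fixed pair $(\bar h,s)$ works on an event $G_0$ of probability at least $\varepsilon/(8K)$.

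Put $B=\{\bar h=-s\}$, which is a deterministic set, and replace $h$ by $sh\in\mathcal H$. On $G_0$ the random set $W=B\cap\{h=1\}$ satisfies $D(W)\le\eta$ and $Q(W)\ge\varepsilon/8$. Let $U=Q(\cdot\mid W)$, so that $U\le(8/\varepsilon)Q$.

*Step 2: conditional means stay spread out.* Write $\|\cdot\|$ for the $L^2(D)$ norm of a density. For an event $G\subseteq G_0$ with $\mathbb P(G)\ge1/m$, put $\nu_G=\mathbb E[U\mid G]$. Definition 1 gives
$$\big|\mathbb E[Qg-Dg\mid G]\big|^2\le\operatorname{Var}(Qg)/\mathbb P(G)\le Dg^2 .$$
Hence $\|\mathbb E[Q\mid G]\|^2\le2$ and $\|\nu_G\|^2\le b$. The law $\nu_G$ is supported on $B$. For every realization of $h$, Cauchy–Schwarz then gives
$$\nu_G(h=1)=\nu_G(W)\le\sqrt{b\eta}=\kappa .$$

*Step 3: energy increment.* It remains to find such a $G$ on which $U$ is $\kappa$-hidden in $\nu_G$. We argue as in the weak regularity lemma (Frieze and Kannan 1999), starting from $G=G_0$.

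If $G$ fails, some $[0,1]$-valued $g$ has $\mathbb E[\,|Ug-\nu_Gg|\mid G]>\kappa$. Split $G$ into $G_+$ and $G_-$ according to whether $Ug>\nu_Gg$, with conditional probabilities $p_\pm$. Then
$$p_\pm\,|\nu_{G_\pm}g-\nu_Gg|>\kappa/2 .$$
So $p_\pm>\kappa/2$ and $\|\nu_{G_\pm}-\nu_G\|>\kappa/2$, and
$$\sum_\pm p_\pm\|\nu_{G_\pm}\|^2=\|\nu_G\|^2+\sum_\pm p_\pm\|\nu_{G_\pm}-\nu_G\|^2>\|\nu_G\|^2+\kappa^2/4 .$$
Pass to the part with the larger norm. After $r$ such steps the event would still have probability at least $1/m$, while its squared norm would exceed $b$. This contradicts Step 2, so the process stops earlier. ∎

**(a)$\Rightarrow$(c).** If $\mathcal H$ shattered $2n$ points, i.i.d. uniform sampling with a random labeling would force expected risk at least $1/4$. So $d<2n$, and Lemmas S4 and S5 give (c).

**(c)$\Rightarrow$(b)$\Rightarrow$(a).** Any concept consistent with the sample has expected risk at most $u_{\mathcal H}(m)$. A mild sample of length $n$ has effective size $n/2$.

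**(c)$\Rightarrow$(d).** Choose an integer $m$ with $u_{\mathcal H}(m)<\varepsilon/4$, and put $\lambda=1/(2m)$. Apply Lemma S1 to the laws $Q$ on $\operatorname{supp}D$ with $\max_h(Q-D)h\ge\varepsilon$.

Suppose (i) holds. Let $Q^*$ equal $Q$ or $D$ with equal probability, and put $D'=\mathbb EQ^*\ge D/2$. Then
$$\operatorname{Var}(Q^*g)\le\tfrac\lambda2\operatorname{Var}_D(g)\le\lambda\operatorname{Var}_{D'}(g).$$
A sample of $2m$ conditionally independent draws from $Q^*$, all labeled $-1$, therefore has effective size $m$. By the triangle inequality and Jensen's inequality,
$$\varepsilon/2\le\mathbb E\max_h|(Q^*-D')h|\le2u_{\mathcal H}(m),$$
a contradiction.

So (ii) holds. With $R=2/\sqrt\lambda$, every law $Q$ on $\operatorname{supp}D$ satisfies $(Q-D)h\le\varepsilon+R\|Q\varphi\|$. Equivalently,
$$\max_Q\min_{\|v\|\le R}Q(h-\langle v,\varphi\rangle)\le Dh+\varepsilon .$$
Exchanging the maximum and the minimum gives $v_h$.

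**(d)$\Rightarrow$(c).** For each label $s$ of positive probability, apply (d) to the law of $x$ given $y=s$ and to the concept $sh$. Call the feature map $\varphi_s$. Simultaneously for all $h$,
$$(\widehat P-P)(yh)\le\varepsilon+\sum_s\Big[(1+\varepsilon)\big|(\widehat P-P)\mathbf 1_{y=s}\big|+R\,\big\|(\widehat P-P)(\mathbf 1_{y=s}\varphi_s)\big\|\Big].$$
By Definition 1, applied coordinatewise, the right side has mean at most $\varepsilon+2(1+\varepsilon+R)/\sqrt m$. Since $L_P(h)=\frac12(1-P(yh))$ and $\mathcal H=-\mathcal H$, condition (c) follows. ∎

## S4 Proof of Theorem 2

*Upper bound.* If the positive examples include two distinct points and are all collinear, let $\ell^+$ be their line. Otherwise let $\ell^+=\varnothing$. Define $\ell^-$ in the same way from the negative examples.

The learner repeats the label of any observed point. On unobserved points it predicts $+1$ on $\ell^+\setminus\ell^-$ and $-1$ on $\ell^-\setminus\ell^+$. Elsewhere it predicts $+1$ with probability $\hat p$, the fraction of positive examples.

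The rule is symmetric under negation, so assume that the target is positive exactly on a line $\ell$, of mass $p$. Then $\ell^+\in\{\ell,\varnothing\}$, so a negative point can be misclassified only by the default rule. Negative points thus contribute at most $(1-p)\,\mathbb E\hat p=p(1-p)\le1/4$.

For the positive points, put $t=m^{-1/3}$. Make each point of mass at least $t$ its own cell. Group the others into cells of mass in $[t,2t)$, leaving a remainder of mass below $t$. There are at most $1/t$ cells, and by Chebyshev's inequality each is missed with probability at most $1/(mt)$.

Suppose every cell is hit. If $\ell^+=\varnothing$, there is at most one cell, so the unobserved positive mass is below $3t$. If $\ell^+=\ell$, the only positive point that can be misclassified is an unobserved point of $\ell\cap\ell^-$. There is at most one such point, and its mass is below $t$. Positive points therefore contribute at most $3t+1/(mt^2)=4m^{-1/3}$.

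For $\mathcal L$ alone, use the default label $-1$, which removes all errors on negative points. The class $-\mathcal L$ is symmetric.

*Lower bound.* Fix the sample length $n$ and a subfield $\mathbb F_q\subset\mathbb K$ with $q>n$. Let $\nu$ be uniform on $\mathbb F_q^2$. Choose a uniformly random line $\ell$ of this plane, with concept $h$ and uniform law $U$.

We use two-point sampling (Chor and Goldreich 1989). Draw $a,b\in\mathbb F_q^2$ independently and uniformly, and draw $t_1,\dots,t_n\in\mathbb F_q$ without replacement. For each $i$, an independent fair coin decides whether $X_i$ is a fresh point from $U$ or the point $a+t_ib$. Label the points by $h$. Given $\ell$, this sample is pairwise independent with marginal $\frac12U^++\frac12\nu^h$.

Unless $b=0$, the points $a+t_ib$ are drawn without replacement from an independent uniformly random line, whose uniform law we call $U'$. Each of them lies on $\ell$ with probability $1/q$. Averaged over $\ell$, the sample law is therefore within $O(n^2/q)$ in total variation of
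$$\Lambda=\mathbb E\big(\tfrac12U^++\tfrac12U'^-\big)^n .$$
The law $\Lambda$ is invariant under flipping all labels, so the same holds when the target is $-h$.

A classifier $f$ has risk at least $\frac12(\nu(f=1)-1/q)$ in the first problem and at least $\frac12(\nu(f=-1)-1/q)$ in the second. The average expected risk is thus at least $1/4-O(n^2/q)$. Let $q\to\infty$. Taking $n\ge m$ gives $e_{\mathcal H}(m)\ge1/4$. ∎

## S5 Proof of Theorem 3

*Part (i).* We add noise to the answers, as in adaptive data analysis (Dwork et al. 2015), and prove the Hellinger chain bound that we need (compare Jayram 2009). Answer a query $g$ by $\sqrt{\widehat Pg}+\xi/\sqrt M$, where $\xi$ is fresh noise with density $\cos^2(\pi x/2)$ on $[-1,1]$. The *ideal run* uses $P$ in place of $\widehat P$. Its answers are valid, and its queries $g_i$ are independent of the sample.

Fix the sample. The square root of the noise density has a derivative of squared $L^2$ norm $\pi^2/4$. The ideal and real answer densities $p_i,r_i$ therefore satisfy
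$$\Delta_i:=\int(\sqrt{p_i}-\sqrt{r_i})^2\le\frac{\pi^2M}{4}\Big(\sqrt{\widehat Pg_i}-\sqrt{Pg_i}\Big)^2 .$$
Take expectations under the ideal run and put $S=\mathbb E\sum_i\Delta_i$. Let $Y_i=\prod_{j\le i}\sqrt{r_j/p_j}$, evaluated at the answers. Then $Y_i^2$ is a supermartingale, and $\mathbb E[Y_i\mid\text{past}]=Y_{i-1}(1-\Delta_i/2)$.

Let $Y$ be the first value of $Y_i$ above $2$, or $Y_q$ if there is none. Then $\mathbb EY^2\le1$ and $\mathbb EY\ge1-S$, so $\mathbb E(Y-1)^2\le2S$. Let $G$ be the event that the run succeeds and $Y\le2$. Its complement has probability $b\le\delta+2S$. The real run succeeds with probability at least
$$\mathbb E[Y^2\mathbf 1_G]\ge\mathbb E[(2Y-1)\mathbf 1_G]\ge1-b-2S-2\sqrt{2Sb}\ge1-2\delta-8S .$$

Now average over the sample. For fixed $[0,1]$-valued $g$ with $Pg>0$,
$$\mathbb E\Big(\sqrt{\widehat Pg}-\sqrt{Pg}\Big)^2\le\frac{\operatorname{Var}_P(g)}{m\,Pg}\le\frac1m,$$
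and the left side vanishes if $Pg=0$. Thus $8\,\mathbb ES\le2\pi^2qM/m\le20\,qM/m$.

For the certificate, append one query of precision at least $25/\varepsilon$ for the loss of the output. Accept only if the answer is at most $1.2\sqrt\varepsilon$. Valid answers never accept risk above $2\varepsilon$ and always accept risk at most $\varepsilon$. Apply the simulation bound to each of these two guarantees.

Part (ii) uses the following version of the reconstruction of Feldman (2017a). The *Bayes risk* of a law $\mu$ is $\min_fL_\mu(f)$.

**Lemma S6 (Reconstruction).** *Let $0<t\le\sqrt\varepsilon/2$. Suppose every law $\mu$ of Bayes risk above $\varepsilon$ admits a random list of $J$ queries that, for each $P\in\mathcal P$, contains with probability at least $1/2$ a query $g$ with $|\sqrt{Pg}-\sqrt{\mu g}|\ge t$. Then $\mathcal P$ is SQ learnable to risk $2\varepsilon$, with failure probability at most $\delta$, using $O(\delta^{-1}Jt^{-2}\log|\mathcal Z|)$ queries of precision $16/t^2$.*

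*Proof.* Start with $\mu$ uniform. Call an answer *discrepant* if it differs from $\sqrt{\mu g}$ by at least $t/2$.

In each round, if the Bayes risk of $\mu$ exceeds $\varepsilon$, ask a fresh list. Otherwise query the loss of a Bayes classifier for $\mu$, and output that classifier if the answer is not discrepant. Its risk is then at most $(\sqrt\varepsilon+3t/4)^2\le2\varepsilon$. Each round ends in an output or a discrepant answer with probability at least $1/2$.

After a discrepant answer, write $a=\mu g$ and $p=Pg$. We know that $|\sqrt p-\sqrt a|\ge t/4$, and we know the sign of the difference. Define $p'>0$ by $\sqrt{p'}=\sqrt a\pm t/8$ with that sign, so that $p'$ lies between $a$ and $p$. Here $a>0$, because $\mu$ has full support. Update $\mu$ to
$$\mu'\propto\big(1+(p'/a-1)g\big)\mu ,$$
which again has full support. By concavity of the logarithm,
$$\mathrm{KL}(P\|\mu)-\mathrm{KL}(P\|\mu')\ge p\log\frac{p'}a-(p'-a)\ge p'\log\frac{p'}a-p'+a\ge(\sqrt{p'}-\sqrt a)^2=\frac{t^2}{64}.$$
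There are therefore at most $64t^{-2}\log|\mathcal Z|$ updates, and the expected number of rounds is $O(t^{-2}\log|\mathcal Z|)$. Truncate using Markov's inequality. ∎

*Part (ii).* Let $\psi$ be the probability that the procedure outputs a classifier. If $\mu$ has Bayes risk above $\varepsilon$, soundness gives $\mathbb E\psi\le1/3$ on every mild stream with marginal $\mu$. Completeness gives $P^n\psi\ge2/3$ for $P\in\mathcal P$. Apply Lemma S2 with $\alpha=\gamma=1/3$, and then Lemma S6, reducing $t$ to $\sqrt\varepsilon/2$ if necessary. ∎

*Lines cannot be certified.* Let $\nu$ be uniform on $\mathbb F_q^2$ and put $\mu=\frac12\nu^++\frac12\nu^-$, which has Bayes risk $1/2$. Let $U$ be uniform on a random line $\{(x,ax+b):x\in\mathbb F_q\}$, with concept $h$. The $q$ points of this line are pairwise independent, so for $[0,1]$-valued $g$ the variable $Ug$ has mean $\nu g$ and variance at most $1/(4q)$.

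The realizable law $Q=\frac12U^++\frac12\nu^h$ is therefore $q^{-1/2}$-hidden in $\mu$. By Lemma S3 with $\alpha=1/3$ and $\gamma=1/6$, a sound procedure outputs a classifier on $Q^n$ with average probability at most $1/2+o(1)$ as $q\to\infty$. It cannot be complete.

## S6 Proof of Theorem 4

Take $\kappa$ from Lemma S4, and put $K=K(\kappa/2)$ and $\zeta=\varepsilon\kappa/(8K)$. Then $1/\zeta=(n/\gamma)^{O(d)}/\varepsilon$. Let $\mu$ have Bayes risk $\rho>\varepsilon$. We claim that no random realizable law is $\zeta$-hidden in $\mu$.

Suppose $Q$ is such a law, realized by $h$. Define the probability law
$$\nu(x)=\min\{\mu(x,1),\mu(x,-1)\}/\rho .$$
Take a $(\kappa/2)$-cover of $\mathcal H$ under $\nu$, and condition on the most likely member $\bar h$ assigned to $h$. After this conditioning, $Q$ is $K\zeta$-hidden in $\mu$. Choose $s$ so that $B=\{\bar h=-s\}$ has $\nu(B)\ge1/2$, and put $\nu_B=\nu(\cdot\mid B)$. Then $\nu_B(sh=1)\le\kappa$.

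With the convention $0/0=0$, define
$$w(x)=\mathbf 1_B(x)\,\frac{\rho\,\nu(x)}{\mu(x,s)}\in[0,1],\qquad V(x)=w(x)\,Q(x,s),\qquad a=\rho\,\nu(B)\ge\varepsilon/2 .$$
The measure $V$ is supported on $\{sh=1\}$. Since $w$ is deterministic, $\mathbb E|Vg-a\nu_Bg|\le K\zeta$ for all $[0,1]$-valued $g$. In particular, $\mathbb P(V=0)\le K\zeta/a\le1/2$. When $V\neq0$, its normalization $U$ satisfies
$$a\,|Ug-\nu_Bg|\le|Vg-a\nu_Bg|+|V(\mathcal X)-a| .$$
Conditionally on $V\ne0$, the law $U$ is thus hidden in $\nu_B$ at level $4K\zeta/a\le\kappa$. The pair $(sh,U)$ makes $\mathcal H$ $\kappa$-evasive, contrary to Lemma S4. This proves the claim.

For every random realizable $Q$, some $g$ therefore has $\mathbb E|Qg-\mu g|>\zeta$. By convexity, $g$ may be taken Boolean. There are finitely many Boolean queries, and the realizable laws form a compact set. The minimax theorem then gives one random $g$ with
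$$\mathbb E_g|Pg-\mu g|\ge\zeta\qquad\text{for every realizable }P .$$
With probability at least $\zeta/2$, this query has $|Pg-\mu g|\ge\zeta/2$, and hence $|\sqrt{Pg}-\sqrt{\mu g}|\ge\zeta/4$. A list of $\lceil2/\zeta\rceil$ independent copies satisfies Lemma S6 with $t=\zeta/4$. This yields the stated $M$ and $q$. The bound on $e_{\mathcal H}$ follows from Theorem 3(i) with $\delta$ of order $\varepsilon$. ∎

## S7 Proof of Corollary 5

*Upper bound.* Let $c_\theta(u)$ equal $1-2u/\theta$ for $u\le0$, $(1-u/\theta)^2$ on $[0,\theta]$, and $0$ for $u\ge\theta$. This loss is convex and dominates $\mathbf 1\{u\le0\}$. Its derivative is bounded by $2/\theta$ and is $2/\theta^2$-Lipschitz. Over votes $F$, the minimum of $\Phi(F)=Pc_\theta(yF(x))$ is zero.

Run the Frank–Wolfe method with steps $\eta_i=2/(i+2)$, estimating each partial derivative to within $\varepsilon/4$. Convexity and smoothness give
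$$\Phi_{i+1}\le(1-\eta_i)\Phi_i+\eta_i\varepsilon/2+4\eta_i^2/\theta^2 .$$
By induction, as in Jaggi (2013), $\Phi_i\le\varepsilon/2+16/(\theta^2(i+2))$ for $i\ge1$. The method uses $O(|\mathcal B|/(\theta^2\varepsilon))$ queries of precision $O((\theta\varepsilon)^{-2})$ and never fails on valid answers. Apply Theorem 3(i), whose proof does not use finiteness of $\mathcal X$.

*Lower bound.* Let $x$ be uniform on $\{-1,1\}^N$, let $\mathcal B=\{\pm x_i:1\le i\le N\}$, and choose the target $h\in\mathcal B$ uniformly. A cluster conditions on $\{h=h'\}$ for a uniform $h'\in\mathcal B\setminus\{\pm h\}$. Its density is $1+hh'$, so the marginal of $x$ stays uniform. Bessel's inequality gives $\operatorname{Var}(Qg)\le\operatorname{Var}_P(g)/(N-1)$. With $T=(N+1)/2$ the stream is mild.

With probability at least $1-2n/N$ there is no refresh, and then the law of the sample is symmetric in $h$ and $h'$. These two concepts disagree on half of the cube, so the risks of any classifier against them sum to at least $1/2$. The conditional expected risk is therefore at least $1/4$. ∎

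## References

Adams, T. M.; and Nobel, A. B. 2010. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*.

Aslam, J. A.; and Decatur, S. E. 1998. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. *Information and Computation*.

Chor, B.; and Goldreich, O. 1989. On the power of two-point based sampling. *Journal of Complexity*.

Dagan, Y.; Daskalakis, C.; Dikkala, N.; and Jayanti, S. 2019. Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.

Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Preserving statistical validity in adaptive data analysis. *STOC*.

Feldman, V. 2017a. A general characterization of the statistical query complexity. *COLT*. arXiv:1608.02198.

Feldman, V. 2017b. Dealing with range anxiety in mean estimation via statistical queries. *ALT*.

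Feldman, V.; Grigorescu, E.; Reyzin, L.; Vempala, S.; and Xiao, Y. 2017. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*.

Frieze, A.; and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica*.

Habib, A. B.; and Shihab, I. F. 2026. Margin certificates for voting classifiers under mixing dependence. arXiv:2610.24166.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*.

Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Karagulyan, V.; and Alquier, P. 2025. Empirical PAC-Bayes bounds for Markov chains. arXiv:2509.20985.

Kearns, M. 1998. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*.

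Larsen, K. G.; and Schalburg, N. 2025. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Lozano, A. C.; Kulkarni, S. R.; and Schapire, R. E. 2005. Convergence and consistency of regularized boosting algorithms with stationary $\beta$-mixing observations. *NeurIPS*.

Mohri, M.; and Rostamizadeh, A. 2009. Rademacher complexity bounds for non-i.i.d. processes. *Advances in Neural Information Processing Systems 21*.

Schapire, R. E. 1990. The strength of weak learnability. *Machine Learning*.

Vadhan, S. 2017. On learning vs. refutation. *COLT*.

van Handel, R. 2013. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*.

Yu, B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*.
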